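# On the Consistency of the Modified k-Spatial Medians Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the strong consistency theorem of Jhun and Jin (2000). As in their work, the number of clusters has a fixed upper bound, the weights are positive, the distribution has a finite first moment, and the population optimum is unique up to labeling. The proof uses only compactness, monotone convergence and the ordinary strong law of large numbers. It also covers their data-dependent weights, provided the limiting weights are well defined and give a unique optimum.

*Keywords:* k-spatial medians; Number of clusters; Strong consistency; Wald's method.

## 1. INTRODUCTION

Let $x_1,x_2,\dots$ be independent observations from a distribution $F$ on $R^p$, $p\ge1$, and let $F_n$ be the empirical distribution of the first $n$. Fix an integer $K$ and positive weights $w(1),\dots,w(K)$. The modified k-spatial medians clustering of Jhun and Jin (2000) has two stages:

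(i) choose $k\le K$ and centers $a_1,\dots,a_k\in R^p$ to minimize
$$w(k)\,\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|x_i-a_j\|;$$

(ii) group the observations according to the closest center.

Their main result, Theorem 2.1, says that the chosen number and centers converge almost surely when $F$ has a finite first moment and a unique optimum. Gaenssler (1988) and Rost (1995) had studied a similar modification of k-means.

There are two usual routes to such a result. The first is a uniform law of large numbers. For fixed $k$, Pollard (1981) confines all the sample centers to a ball by comparing the optimal values for $k$ and $k-1$, and proves a uniform law on that ball. Jhun and Jin confine one center and then invoke Vapnik–Chervonenkis theory, following Pollard (1984). This gives convergence of the criterion. One must still exclude centers that escape to infinity, a step their proof leaves implicit.

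The second route starts from the almost sure convergence of $F_n$ as a measure and shows that minimizers are stable under it. Pollard (1982) uses the Wasserstein distance, and Cuesta and Matrán (1988) use the Skorohod representation. Thorpe et al. (2015) use $\Gamma$-convergence, a Fatou lemma for varying measures and a separate bound on the centers. Jaffe (2022) uses convergence of sets and allows $k$ to depend on the data. This route can be brief, but only after theorems on the convergence of measures have been supplied.

In this paper we take neither route. We use the fact that *enlarging the set of centers cannot increase the average distance to it*. A single set $U$ with a large average distance therefore rules out every choice of $k$ centers inside $U$. Finitely many such sets rule out everything outside a given neighborhood of the optimum, so only finitely many sample averages have to be compared.

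The covering argument is that of Wald (1949); for its use on a compactified parameter space, see Kiefer and Wolfowitz (1956) and van der Vaart (1998, Section 5.2.1). Centers at infinity also occur in quantization theory (Sabin and Gray, 1986). Neither device is claimed as new. The contribution here is to show how little they require in this problem: Wald's local infima are just distances to sets, and uniqueness alone excludes centers at infinity. No result from these works is used in the proof.

## 2. CONSISTENCY OF THE MODIFIED k-SPATIAL MEDIANS CLUSTERING

Let $S=R^p\cup\{\infty\}$ be the one-point compactification of $R^p$, and put $\|x-\infty\|=+\infty$ for $x\in R^p$. For a nonempty set $U\subset S$ and a distribution $G$ on $R^p$, define
$$d(x,U)=\inf_{y\in U}\|x-y\|,\qquad W(U,G)=\int d(x,U)\,dG(x).$$
The integrand is either Lipschitz or identically $+\infty$, so it is measurable. For a vector $a\in S^k$, the symbols $d(x,a)$ and $W(a,G)$ refer to the set of its entries. The enlargement property is
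$$W(a,G)\ge W(U,G)\qquad\text{for all } a\in U^k. \tag{2.1}$$

A pair $(k,a)$ is *optimal for $G$* if it minimizes $w(k)W(a,G)$ over $1\le k\le K$ and $a\in(R^p)^k$. An optimal pair for $F_n$ exists, because projecting the centers onto the compact convex hull of the sample does not increase the criterion. Let $(k_n,a_n)$ be any such pair.

The following is Theorem 2.1 of Jhun and Jin (2000), without their requirement that $w$ be increasing. Since the criterion ignores the order of the centers, uniqueness and convergence are understood up to that order.

**Theorem 2.1.** *Let $K$ be fixed and $w(1),\dots,w(K)>0$. Assume that $\int\|x\|\,dF<\infty$ and that $F$ has exactly one optimal pair $(k^*,a^*)$, up to the order of the centers. Then, with probability one,*

(i) *$k_n=k^*$ for all sufficiently large $n$;*

(ii) *$a_n\to a^*$, when the entries of each $a_n$ are suitably ordered.*

**Proof:** Given in the Appendix. □

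### Weights estimated from the data

Jhun and Jin also choose the weights from the sample. Let $v_k$ and $v_{nk}$ be the infima of $W(a,F)$ and $W(a,F_n)$ over $a\in(R^p)^k$. For $K\ge2$, their choice is $w_n(k)=k^{\varepsilon_n}$, where the exponent and its population version are
$$\varepsilon_n=\frac1{K-1}\sum_{k=2}^K\frac{\log(v_{n1}/v_{nk})}{\log k},\qquad
\varepsilon^*=\frac1{K-1}\sum_{k=2}^K\frac{\log(v_1/v_k)}{\log k}. \tag{2.2}$$
The definition of $\varepsilon^*$ needs $v_K>0$. If $v_{nK}=0$, we set $\varepsilon_n=1$.

Part (i) below is their Theorem 2.3 without its uniqueness assumption. Part (ii) gives consistency of the clustering that uses these weights.

**Theorem 2.2.** *Let $K\ge2$ be fixed, and assume that $\int\|x\|\,dF<\infty$ and $v_K>0$.*

(i) *With probability one, $\varepsilon_n\to\varepsilon^*$.*

(ii) *Assume also that, for the weights $w(k)=k^{\varepsilon^*}$, $F$ has exactly one optimal pair $(k^*,a^*)$ up to order. Then both conclusions of Theorem 2.1 hold for pairs that are optimal for $F_n$ with the weights $k^{\varepsilon_n}$.*

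**Proof:** Given in the Appendix. □

## 3. EXAMPLES

The first example displays a finite cover of the kind used in the proof. The second applies Theorem 2.2.

**Example 3.1** Following Example 2.1 of Jhun and Jin (2000), let $F$ be uniform on $[0,1]\cup[2,3]$, with $w(k)=k^{3/2}$ and $K\ge2$. Here $v_1=1$. For any $k$ centers, $F\{x:d(x,a)\le t\}\le kt$, so $v_k\ge1/(2k)$. For $k=2$, this bound is attained exactly at the centers $1/2$ and $5/2$. Hence $k^*=2$, $a^*=(1/2,5/2)$, and the optimal weighted value is $1/\sqrt2$.

The four intervals
$$(-\infty,1],\qquad[1,3/2],\qquad[3/2,2],\qquad[2,\infty)$$
cover the line, and each has $W(U,F)=3/4>1/\sqrt2$. Almost surely, all four averages $W(U,F_n)$ eventually exceed $2^{3/2}W(a^*,F_n)$. By (2.1), these four comparisons exclude every solution with one cluster, wherever its center lies. □

**Example 3.2** Take the same $F$, with $K=3$ and estimated weights. Every point of $[1,2]$ is a median, so the optimal center for $k=1$ is not unique. Theorem 2.2 nevertheless applies.

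The two terms averaged in $\varepsilon^*$ are $2$ and $c=\log(1/v_3)/\log3$. Since $v_3\ge1/6$, we have $c<\varepsilon^*<2$. The weighted values for $k=1,2,3$ are
$$1,\qquad 2^{\varepsilon^*-2}<1,\qquad 3^{\varepsilon^*-c}>1.$$
Thus, almost surely, the procedure eventually selects two clusters, and their centers tend to $1/2$ and $5/2$. □

## 4. CONCLUSIONS

Under the assumptions of Theorem 2.1, each prescribed accuracy is guaranteed by finitely many strict inequalities between sample averages. The same inequalities determine the number of clusters, bound the centers and place them near the optimum. The proof therefore needs no preliminary bound on the centers, no comparison of $k$ with $k-1$, no uniform law and no convergence theory for measures. Because the inequalities are strict, they also survive the replacement of the weights by strongly consistent estimates.

Jhun and Jin deduce asymptotic normality from consistency and a central limit theorem for fixed $k$. That further result is not treated here.

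## APPENDIX

**Proof of Theorem 2.1** Put $\mu=w(k^*)W(a^*,F)$, which is finite, and fix $\delta>0$. Let $C_k=S^k$ for $k\ne k^*$. Let $C_{k^*}$ be $S^{k^*}$ with the open Euclidean balls of radius $\delta$ about the reorderings of $a^*$ removed. Each $C_k$ is compact.

*Step 1. Every $a\in C_k$ satisfies $w(k)W(a,F)>\mu$.*

If all entries of $a$ are finite, this is the uniqueness assumption. Otherwise, replace the infinite entries by a point of $R^p$ that is not an entry of $a^*$. This does not increase $W$. The resulting pair is not optimal, so its weighted value exceeds $\mu$.

*Step 2. The entries of each $a\in C_k$ lie in an open set $U\subset S$ with $\mu<w(k)W(U,F)<\infty$.*

For $m=1,2,\dots$, put
$$U_m=\{y\in R^p:\ d(y,a)<1/m\ \text{ or }\ \|y\|>m\}\cup\{\infty\}.$$
These open sets decrease with $m$, contain the entries of $a$, and satisfy $d(\cdot,U_m)\le m$. By the triangle inequality,
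$$\min\{d(x,a)-1/m,\ m-\|x\|\}\le d(x,U_m)\le d(x,a).$$
Hence $d(x,U_m)\uparrow d(x,a)$ for every $x\in R^p$, even when the limit is infinite. Monotone convergence gives $W(U_m,F)\uparrow W(a,F)$. By Step 1, we may take $U=U_m$ with $m$ large.

*Step 3. Finitely many of these sets suffice.*

Each product $U^k$ from Step 2 is an open neighborhood of its vector $a$. By compactness, there is a finite family $\mathcal U_k$ of these sets whose products $U^k$ cover $C_k$. Apply the strong law of large numbers to $d(\cdot,a^*)$ and to the finitely many functions $d(\cdot,U)$. With probability one, for all large $n$,
$$w(k)W(U,F_n)>w(k^*)W(a^*,F_n)\qquad\text{for all }k\le K,\ U\in\mathcal U_k. \tag{A.1}$$
By (2.1), no pair $(k,a)$ with $a\in C_k$ is then optimal for $F_n$. Thus $k_n=k^*$, and $a_n$ lies within $\delta$ of a reordering of $a^*$. Intersecting these events of probability one over $\delta=1,1/2,1/3,\dots$ proves (i) and (ii). □

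**Proof of Theorem 2.2** (i) Fix $k\le K$. For each $a\in(R^p)^k$, we have $v_{nk}\le W(a,F_n)\to W(a,F)$ almost surely. Letting $a$ run through a minimizing sequence gives $\limsup_n v_{nk}\le v_k$ almost surely.

Now let $t<v_k$ be rational. Replacing infinite entries by finite ones shows that $W(a,F)\ge v_k>t$ for every $a\in S^k$. The construction in Step 2 and compactness give finitely many sets $U$ with $t<W(U,F)<\infty$ whose products $U^k$ cover $S^k$. By (2.1) and the strong law, almost surely
$$v_{nk}\ge\min_U W(U,F_n)>t\qquad\text{for all large } n.$$
Hence $v_{nk}\to v_k$ almost surely. Since $v_k\ge v_K>0$, (2.2) gives $\varepsilon_n\to\varepsilon^*$ almost surely.

(ii) Construct the families $\mathcal U_k$ as in the proof of Theorem 2.1, using $w(k)=k^{\varepsilon^*}$. By (i), $w_n(k)\to w(k)$ almost surely for every $k\le K$. Replacing $w$ by $w_n$ therefore leaves the limits of both sides of (A.1) unchanged. These limits satisfy the strict inequality, so almost surely (A.1) holds with $w_n$ for all large $n$. The rest of Step 3 applies as written. □
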